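\documentclass{amsart}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\1{{\bf 1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\title{Hydraulic valleys in high dimension: a quasi-polynomial approximation scheme with application to P1-KAN policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We show that a stochastic hydraulic valley can be optimized to any fixed accuracy in time quasi-polynomial in both the number of reservoirs and the number of time steps.
Inflows and prices may be arbitrarily correlated and are given by a scenario generator. The gain is a concave piecewise linear function that may couple all the dams. The physical constraints hold in every scenario, and the loss is a fraction $\varepsilon$ of the potential value of the inflows. For a cascade selling at market prices, it is a fraction $\varepsilon$ of the optimum.
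As a consequence, P1-KAN networks of quasi-polynomial size represent near-optimal policies.
The result extends to any acyclic water network, at a cost quasi-polynomial in its number of routes to the sea.
Finally, two PSPACE-hardness results show that neither the dependence on the number of routes nor the dependence on $\varepsilon$ can be removed.
\end{abstract}
\maketitle

\section{Introduction}
Kolmogorov-Arnold networks (KANs) \cite{liu} replace the weights of a perceptron by trainable functions of one variable. In Warin's P1-KAN \cite{warin}, these functions are piecewise linear. That network was designed for stochastic optimization, and its main test is a valley with six reservoirs, of which the production software can treat only two by dynamic programming.

The theory in \cite{warin} does not say whether this success can survive as the valley grows. Universal approximation gives no size, the error bound assumes a Lipschitz Kolmogorov-Arnold representation, and spline KANs do not escape the curse of dimensionality in general \cite{ni}. The underlying question is whether the management of a valley is itself subject to this curse.

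The available guarantees are of three kinds.
\begin{itemize}
\item Stochastic dual dynamic programming \cite{pereira}, the standard tool for hydroelectric systems, has complexity bounds exponential in the number of reservoirs \cite{lan,leclere}. A fully polynomial scheme is known for a scalar state and independent noise \cite{halman}. Spatial decomposition \cite{carpentier} handles large valleys, without an a priori bound on the loss.
\item Scenario trees and nested stochastic approximation have bounds exponential in the number $T$ of time steps \cite{shapiro,lanzhou}.
\item Closest to this work, Cetin, Chen and Goldberg \cite{cetin} and Zhang and Jaillet \cite{zhang} obtain an error $\varepsilon T$ at a cost $\exp(\mathrm{poly}(1/\varepsilon))$ per decision. They treat respectively packing problems with sparse columns, and convex problems coupled through an objective with bounded constants. In a valley, an error $\varepsilon$ per step in the flow equation creates $\varepsilon T$ units of water, although the yearly inflow does not grow when the time step is refined. A direct application then needs $\varepsilon\le 1/T$, and the cost is exponential again.
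\end{itemize}

We prove that both exponentials can be avoided together. For a valley of size $N$ and a scenario generator of size $s$, we compute a policy within $\varepsilon B+\delta$ of the optimum in time
\[
\exp\Big(O\big(\varepsilon^{-3}\log^7 \tfrac{NTs}{\varepsilon\delta}\big)\Big)
\]
(Theorem \ref{th:main}). In the basic model, $B$ is the expected potential energy of the inflows, valued at the peak price. We need no discounting, independence, Markov property or separability of the gain. To our knowledge, this is the first guarantee for this problem that is subexponential in both $N$ and $T$.

The proof has two parts. Section \ref{sec:ph} gives a multiplicative form of progressive hedging \cite{rw}. In polylogarithmically many iterations, it finds a good anticipative schedule that lies just above a non-anticipative vector. Section \ref{sec:appli} shows that in a river such a schedule is close to a true policy, with a constant that is only logarithmic in $N$ and $T$. This stability property is where the geometry of the valley is used, and Section \ref{sec:hard} shows that general networks are intractable.

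\section{The Hydraulic Problem}
\subsection{The Flow of Water}
A \emph{network} is an acyclic directed graph whose vertices are the reservoirs and the sea. Its edges are called channels, and $N$ is the number of reservoirs plus the number of channels. A \emph{route} is a path from a reservoir to the sea. Every reservoir has at least one route, and $M$ is the total number of routes.
A \emph{valley} is a network in which exactly one channel leaves each reservoir, so that $M\le N$. It may have any number of tributaries and of separate rivers. A \emph{cascade} is a network consisting of a single path.

At the start of period $t\in\{1,\ldots,T\}$ we observe $\xi_t$, and $\omega=(\xi_1,\ldots,\xi_T)$ is the scenario. The inflow $I_{r,t}\in[0,1]$ and the storage limit $\bar V_{r,t}\in[0,1]$ of reservoir $r$ are functions of $\xi_1,\ldots,\xi_t$. Initial volumes are included in $I_{r,1}$, and $V_{r,0}=0$. A \emph{schedule} for $\omega$ is a vector $y=(O,V)\ge0$ such that
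\begin{equation}\label{eq:flow}
V_{r,t}=V_{r,t-1}+I_{r,t}+\sum_{e\text{ enters }r}O_{e,t}-\sum_{e\text{ leaves }r}O_{e,t},\qquad V_{r,t}\le\bar V_{r,t}.
\end{equation}
The flow $O_{e,t}$ includes spilled water and has no upper bound. A \emph{policy} assigns a schedule to every scenario, in such a way that the components of date $t$ depend only on $\xi_1,\ldots,\xi_t$.

We view a schedule as a flow in the space-time graph, whose nodes are the pairs $(r,t)$ and the sea. The component $O_{e,t}$ is carried by the copy of $e$ at date $t$. The component $V_{r,t}$ is carried by an arc from $(r,t)$ to $(r,t+1)$, or to the sea if $t=T$. For a function $\varphi$ on the nodes that vanishes at the sea, let $\nabla\varphi_a$ be its value at the tail of the arc $a$ minus its value at the head. By \eqref{eq:flow}, every schedule satisfies
\begin{equation}\label{eq:cons}
\ip{\nabla\varphi}{y}=\sum_{r,t}\varphi(r,t)I_{r,t}.
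\end{equation}

\subsection{The Objective Function}
The gain $G_\omega(y)$ is concave and piecewise linear. It is given as the maximum value of a linear program whose right-hand side is affine in $y$. We suppose that there are numbers $c_a\in[0,1]$ and $\sigma(\omega)\in[0,1]$ such that
\begin{equation}\label{eq:lip}
|G_\omega(y)-G_\omega(y')|\le\sigma(\omega)\sum_a c_a|y_a-y'_a|\quad\text{for all schedules }y,y'.
\end{equation}
The value of a policy is $J=\E[G_\omega(y(\omega))]$, and $J^*$ is the largest such value.

Let $h(r,t)$ be the largest sum of the $c_a$ along a path from $(r,t)$ to the sea, so that $\nabla h\ge c$. Set $H_r=\max_t h(r,t)$. The \emph{potential value of the inflows} is
\[
B=\E\Big[\sigma\sum_{r,t}H_rI_{r,t}\Big].
\]
The basic example is the sale of electricity at a price $S_t$, with turbines of efficiency $\rho_e$ and available capacity $C_{e,t}$:
\begin{equation}\label{eq:turb}
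G_\omega(y)=\sum_{e,t}S_t\,\rho_e\min(O_{e,t},C_{e,t}).
\end{equation}
These numbers lie in $[0,1]$, and $S_t$, $C_{e,t}$ are known at date $t$. Here $\sigma=\max_tS_t$, and $H_r$ is the energy that a unit of water can produce between $r$ and the sea.

The general model also covers several units per dam, penalties on levels and minimum flows, final water values, and the convex cost of meeting a common demand with thermal plants. It differs from the model of \cite{warin} in the two ways usual in dual dynamic programming: spillways can be opened at will, and production is concave.

\subsection{The Scenario Generator}
Scenarios are strings of at most $s$ bits, and all data have at most $s$ binary digits. The generator is a Boolean circuit of size at most $s$. From a history $(\xi_1,\ldots,\xi_t)$, $t\ge0$, and a string of fair random bits, it draws $\omega$ according to the conditional law. It also returns $I$, $\bar V$, $\sigma$ and the linear program defining $G_\omega$. We only use it as a black box.

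\section{A Multiplicative Progressive Hedging Algorithm}\label{sec:ph}
In this section each coordinate $i\in\{1,\ldots,n\}$ has a date $\tau(i)$, and $\E_i$ is the expectation given $\xi_1,\ldots,\xi_{\tau(i)}$. A random vector $u$ is \emph{adapted} if each $u_i$ is a function of these observations. With each scenario, the generator returns weights $w(\omega)\in[0,D]^n$, where $D\ge1$, and a nonempty polytope $K(\omega)\subset[0,D]^n$, described as the projection of a polyhedron. We suppose that $K(\omega)$ is \emph{down-closed}: if $0\le u\le v$ and $v\in K(\omega)$, then $u\in K(\omega)$. Let
\[
U^*=\max\{\E\ip{w}{u}:\ u\text{ adapted},\ u(\omega)\in K(\omega)\text{ for all }\omega\}.
\]

\begin{Proposition}\label{prop:ph}
Let $\varepsilon,\delta\in(0,\frac12)$ and $\lambda=\log\frac{nDs}{\varepsilon\delta}$. From a random seed, one can define an adapted vector $\hat u\in[0,D]^n$ whose coordinate $\hat u_i$ is computed from $\xi_1,\ldots,\xi_{\tau(i)}$ in time $\exp(O(\lambda^4/\varepsilon^3))$. With probability at least $1-\delta$ over the seed,
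\[
\E\ip{w}{\hat u}\ge(1-\varepsilon)U^*-\delta,\qquad \mathbb P(\hat u\notin K)\le\delta .
\]
\end{Proposition}

The rest of the section proves this proposition. Parallel algorithms for positive linear programs \cite{luby,allen} also use polylogarithmically many rounds, but their bounds involve the logarithm of the number of constraints. Our polytopes have exponentially many facets, already for a cascade. The telescoping argument below is modeled on Arimoto's \cite{arimoto}, and the recursive evaluation of the iterates is the device of \cite{cetin,zhang}.

\subsection{The Iteration}
After rescaling and replacing $\delta$ by $\delta/D^2$, we may take $D=1$. Let $\gamma$ and $\eta$ be the largest powers of $2$ not exceeding $\varepsilon/7$ and $c_0(\varepsilon\delta/n)^3$ respectively, where $c_0$ is a small absolute constant. Let
\[
p=\lceil 3\gamma^{-1}\log(1/\eta)\rceil ,
\]
and let $R$ be the smallest power of $2$ with $R\ge(p+1)\gamma^{-1}\log(2/\eta)$. Then $p=O(\lambda/\varepsilon)$, $R=O(\lambda^2/\varepsilon^2)$, $3n\eta\le\delta$ and $4nR\eta^2\le\delta$.

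Put $\tilde w=w+\eta\1$ and $\tilde K=K+\eta\1\subset[\eta,1+\eta]^n$. We start from $u^0=v^{-1}=\eta\1\in\tilde K$ and alternate two steps.

In each scenario, we first minimize over $\tilde K$ the convex function
\[
A_k(v)=\sum_i\tilde w_iu_i^k\,(u_i^k/v_i)^p .
\]
We only require a point $v^k\in\tilde K$ such that
\begin{equation}\label{eq:vstep}
\sum_i\partial_iA_k(v^k)\,(v_i^k-x_i)\le\frac\gamma2A_k(v^k)\quad\text{for all }x\in\tilde K.
\end{equation}
We then aggregate the scenarios by a conditional mean of order $-p$, which acts as a soft minimum. We require an adapted $u^{k+1}\in[\eta,1+\eta]^n$ such that
\begin{equation}\label{eq:ustep}
e^{-\gamma}\le(u_i^{k+1})^p\,\frac{\E_i[\tilde w_i(v_i^k)^{-p}]}{\E_i[\tilde w_i]}\le e^{\gamma}\quad\text{for all }i.
\end{equation}
The output is $\hat u=((1-\gamma)\bar u-\eta\1)_+$, where $\bar u=\frac1R\sum_{k=0}^{R-1}u^k$.

\subsection{Convergence}
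\begin{Proposition}
If \eqref{eq:vstep} and \eqref{eq:ustep} hold for all $k<R$ and all scenarios, then $\hat u$ satisfies the two inequalities of Proposition \ref{prop:ph}.
\end{Proposition}
\begin{proof}
Let $W_k=\E\ip{\tilde w}{u^k}$. Let $u^*$ be a maximizer for $U^*$ translated by $\eta\1$, and let $W^*=\E\ip{\tilde w}{u^*}\ge U^*$.

By convexity and \eqref{eq:vstep}, $A_k(v^k)\le e^\gamma A_k(v^{k-1})$. By \eqref{eq:ustep}, or directly if $k=0$, $\E A_k(v^{k-1})\le e^\gamma W_k$. Since $\partial_iA_k(v)=-p\tilde w_i(u_i^k/v_i)^{p+1}$, taking $x=u^*$ in \eqref{eq:vstep} gives
\[
\E\sum_i\tilde w_iu_i^*(u_i^k/v_i^k)^{p+1}\le e^{\gamma}\,\E A_k(v^k)\le e^{3\gamma}W_k .
\]
By Jensen's inequality and \eqref{eq:ustep},
\[
\frac{\E_i[\tilde w_i(v_i^k)^{-p-1}]}{\E_i[\tilde w_i]}\ge\Big(\frac{\E_i[\tilde w_i(v_i^k)^{-p}]}{\E_i[\tilde w_i]}\Big)^{\frac{p+1}p}\ge e^{-2\gamma}(u_i^{k+1})^{-p-1}.
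\]
As $u^*$, $u^k$ and $u^{k+1}$ are adapted, it follows that
\[
\E\sum_i\tilde w_iu_i^*(u_i^k/u_i^{k+1})^{p+1}\le e^{5\gamma}W_k .
\]
Let $\nu$ be the probability on pairs $(\omega,i)$ with masses $\mathbb P(\omega)\tilde w_iu_i^*/W^*$. It does not depend on $k$. Concavity of the logarithm gives
\[
(p+1)\,\E_\nu\log(u_i^k/u_i^{k+1})\le5\gamma+\log(W_k/W^*).
\]
We sum over $k<R$. The left side telescopes, and $u_i^0/u_i^R\ge\eta/2$. Hence the mean of $\log(W_k/W^*)$ is at least $-6\gamma$, and $\E\ip{\tilde w}{\bar u}\ge e^{-6\gamma}W^*$. Therefore
\[
\E\ip{w}{\hat u}\ge(1-\gamma)e^{-6\gamma}U^*-3n\eta\ge(1-\varepsilon)U^*-\delta .
\]

For feasibility, \eqref{eq:ustep} gives $\E[\tilde w_i(u_i^k/v_i^{k-1})^p]\le4$. Since $\tilde w_i\ge\eta$, Markov's inequality yields
\[
\mathbb P(u_i^k>e^\gamma v_i^{k-1})\le4e^{-p\gamma}/\eta\le4\eta^2 .
\]
Outside an event of probability $4nR\eta^2\le\delta$, the vector $(1-\gamma)\bar u$ is thus below the mean $\bar v\in\tilde K$ of $v^{-1},\ldots,v^{R-2}$. Then $0\le\hat u\le\bar v-\eta\1\in K$, and $\hat u\in K$.
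\end{proof}

\subsection{The Cost of the Algorithm}
We obtain \eqref{eq:vstep} by the Frank-Wolfe method with deterministic tie-breaking. By \cite[Theorem 2]{jaggi}, for $j\ge2$, one of its first $j$ iterates makes the left side of \eqref{eq:vstep} at most $7C/j$ for all $x$. Here $C$ is the squared diameter of $\tilde K$ times the Lipschitz constant of the gradient. Both $C$ and $1/A_k$ are at most $n^{O(1)}(2/\eta)^{O(p)}$ on $\tilde K$. Each iteration solves a rational linear program, so $v^k(\omega)$ is computed from $u^k(\omega)$ in time $\exp(O(\lambda^2/\varepsilon))$.

For \eqref{eq:ustep}, the seed contains $m$ independent random strings for each round $k$. At any history we run the generator with these same strings. We replace the two conditional expectations by empirical means, solve for $u_i^{k+1}$, and round down to a fixed dyadic grid of step at most $\gamma\eta/(8p)$. The result is adapted and lies in $[\eta,1+\eta]$, whatever the seed.

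Given the strings of the earlier rounds, $v^k$ is a fixed function of $\omega$. For each sampled variable, the ratio of the largest to the smallest value is at most $(2/\eta)^{p+1}$. We apply Hoeffding's inequality and a union bound over the $nR2^s$ triples $(i,k,\omega)$. With
\[
m=O\big(\gamma^{-2}(2/\eta)^{2p+2}(s+\log(nR/\delta))\big)=\exp(O(\lambda^2/\varepsilon)),
\]
all the empirical means have relative error at most $\gamma/8$, with probability at least $1-\delta$. This implies \eqref{eq:ustep}.

The iterates are never tabulated. One coordinate of $u^{k+1}$ at one history needs $v^k$ in $m$ scenarios, hence $mn$ coordinates of $u^k$. The total cost is $(mn)^R\exp(O(\lambda^2/\varepsilon))=\exp(O(\lambda^4/\varepsilon^3))$. This proves Proposition \ref{prop:ph}. \qed

\section{Application to Hydraulic Networks}\label{sec:appli}
Fix $\varepsilon,\delta\in(0,\frac12)$, and set
\[
\Lambda=\log\frac{NTMs}{\varepsilon\delta}.
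\]

\subsection{Cutting the Network into Reaches}
We use the symmetric centroid decomposition of Ganardi, Je\.z and Lohrey \cite{ganardi}, which extends heavy paths to acyclic graphs, and refine it according to the value of the water.

Let $\theta$ be the largest power of $2$ not exceeding $\delta/(2NT)$. Let $\hat H_r$ be the smallest power of $2$ with $\hat H_r\ge H_r+\theta$. Let $M_r^-$ be the number of paths ending at $r$, the trivial one included, and let $M_r^+$ be the number of routes from $r$. Both lie between $1$ and $M$. Define
\[
\ell(r)=1+\big(\lfloor\log_2M\rfloor-\lfloor\log_2M_r^-\rfloor\big)+\lfloor\log_2M_r^+\rfloor+\log_2(\hat H_r/\theta),\qquad L=\max_r\ell(r)=O(\Lambda).
\]
The last three terms of $\ell$ are nonnegative integers, and none increases along a channel. A channel is \emph{inner} if it joins two reservoirs with the same $\ell$, in which case all three terms agree at its ends. The other channels are \emph{transfers}.

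Two inner channels cannot enter the same reservoir $r$, because the counts $M^-$ of their tails would add up to at least $2^{\lfloor\log_2M_r^-\rfloor+1}>M_r^-$. In the same way, two inner channels cannot leave $r$. The inner channels therefore partition the reservoirs into paths, which we call \emph{reaches}, and $\hat H$ is constant on each reach.

On the space-time graph, define
\[
\Phi(r,t)=\ell(r)\hat H_r,\qquad\Psi=h+\Phi ,
\]
with value $0$ at the sea. Since $\ell$ drops by at least one along a transfer between two reservoirs,
\begin{equation}\label{eq:drop}
\nabla\Phi\ge0,\qquad\nabla\Phi_a\ge\hat H_r\quad\text{if $a$ is a copy of a transfer entering }r .
\end{equation}

\subsection{From Requests to a Policy}
Let $u\ge0$ be a vector indexed by the arcs, seen as requested flows and volumes. The requests are revealed date by date. We compare what can be done as they arrive with any schedule that meets them with hindsight.

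\begin{Proposition}\label{prop:round}
There is a polynomial-time rule that turns any $u\ge0$ into a schedule $y$. The components of $y$ of date $t$ depend only on $u$, $I$ and $\bar V$ up to date $t$. For every schedule $v\ge u$,
\begin{equation}\label{eq:round}
\sum_ac_a|v_a-y_a|\le2\ip{\nabla\Psi}{v-u}.
\end{equation}
For a cascade, the rule can instead be chosen so that $y\ge u$ whenever some schedule $v\ge u$ exists.
\end{Proposition}
\begin{proof}
We first truncate the requested volumes $u_{r,t}$ at $\bar V_{r,t}$. This changes nothing if $v$ exists.

\emph{Step 1: each reach meets its requests, borrowing water at its top.}
Let $r_1,\ldots,r_m$ be a reach, and let $e_j$ be the channel from $r_j$ to $r_{j+1}$. We add two fictitious channels: $e_0$ brings borrowed water to $r_1$, and $e_m$ removes a surplus from $r_m$. On these two channels we put $u=v=0$. The transfers carry exactly their requests, so the net lateral supply of $r_j$ up to date $t$ is
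\[
Y_{j,t}=\sum_{t'\le t}\Big(I_{r_j,t'}+\sum_{\substack{e\text{ transfer}\\ \text{entering }r_j}}u_{e,t'}-\sum_{\substack{e\text{ transfer}\\ \text{leaving }r_j}}u_{e,t'}\Big).
\]
As in serial inventory theory \cite{clark}, we work with cumulative quantities. The cumulative flows $Z_{j,t}$ through $e_j$, with $Z_{j,0}=0$, must satisfy
\begin{equation}\label{eq:Z}
\begin{aligned}
Z_{j,t}&\ge Z_{j,t-1}+u_{e_j,t}, &&0\le j\le m,\\
u_{r_j,t}&\le Z_{j-1,t}+Y_{j,t}-Z_{j,t}\le\bar V_{r_j,t}, &&1\le j\le m .
\end{aligned}
\end{equation}
Given $Z_{\cdot,t-1}$, the system of date $t$ has a solution: set the volumes equal to $u_{r_j,t}$ and take $Z_{0,t}$ large. It consists of lower bounds and of bounds on differences, so its solution set is closed under coordinatewise minimum. We choose its least solution, which is a longest path computation.

Suppose that $Z'$ satisfies \eqref{eq:Z} at all dates. If $Z_{\cdot,t-1}\le Z'_{\cdot,t-1}$, then $Z'_{\cdot,t}$ is one of the solutions among which $Z_{\cdot,t}$ is the least. By induction, $Z\le Z'$.

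\emph{Step 2: little water is borrowed.}
Let $\alpha_{j,t}\ge0$ and $\beta_{j,t}\ge0$ be the sums of $v-u$ at date $t$ over the transfers entering and leaving $r_j$. Define $Z'$ by $Z'_{j,0}=0$ and
\[
Z'_{j,t}-Z'_{j,t-1}=v_{e_j,t}+\sum_{i>j}\alpha_{i,t}+\sum_{i\le j}\beta_{i,t}.
\]
Thus the extra water that $v$ receives from the side is brought from the top, and the extra water that it diverts leaves at the bottom. The increment of $Z'_{j-1,t}-Z'_{j,t}$ is $v_{e_{j-1},t}-v_{e_j,t}+\alpha_{j,t}-\beta_{j,t}$. By \eqref{eq:flow} for $v$, we get $Z'_{j-1,t}+Y_{j,t}-Z'_{j,t}=v_{r_j,t}$. So $Z'$ satisfies \eqref{eq:Z}, and
\begin{equation}\label{eq:borrow}
Z_{0,T}\le Z'_{0,T}=\sum_{j,t}\alpha_{j,t}.
\end{equation}

\emph{Step 3: the borrowed water is removed.}
We put the reaches together, and send each surplus to the sea along a fixed route within its period. This gives a schedule $\tilde y\ge u$ for the network whose inflows are increased by the borrowed water.

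We now visit the space-time nodes date by date, from upstream to downstream. At each node we distribute the true inflow and the incoming $y$-flow among the outgoing arcs, in a fixed order and without exceeding $\tilde y$. This is possible because, by induction, the amount to distribute is at most the corresponding amount for $\tilde y$. We obtain a schedule $y\le\tilde y$, and no future information has been used.

By \eqref{eq:cons}, \eqref{eq:borrow} and \eqref{eq:drop},
\[
\ip{\nabla h}{\tilde y-y}=\sum_{\text{reaches}}\sum_th(r_1,t)(Z_{0,t}-Z_{0,t-1})\le\sum_{\text{reaches}}\hat H_{r_1}Z_{0,T}\le\ip{\nabla\Phi}{v-u}.
\]
Moreover $\ip{\nabla h}{v-y}=0$ by \eqref{eq:cons}, and $(v-y)_+\le(v-u)+(\tilde y-y)$. Hence
\[
\sum_ac_a|v_a-y_a|\le\sum_a\nabla h_a|v_a-y_a|=2\ip{\nabla h}{(v-y)_+}\le2\ip{\nabla h+\nabla\Phi}{v-u},
\]
which is \eqref{eq:round}.

For a cascade, we treat all the reservoirs as one reach. No transfer enters it, so nothing is borrowed by \eqref{eq:borrow}, and $y=\tilde y\ge u$.
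\end{proof}

\subsection{Approximation theorems}
In both theorems, the algorithm draws a seed once and then computes its decisions as the scenario unfolds. It defines a policy for every seed. The bound on $J$ holds with probability at least $1-\delta$ over the seed.

\begin{Theorem}\label{th:main}
For every network and every concave piecewise linear gain satisfying \eqref{eq:lip}, a policy with
\[
J\ge J^*-\varepsilon B-\delta
\]
can be computed in time $\exp(O(\Lambda^7/\varepsilon^3))$. For a valley and a fixed $\varepsilon$, this time is quasi-polynomial in $N$, $T$, $s$ and $1/\delta$.
\end{Theorem}
\begin{proof}
Let $y^0$ be the schedule that stores nothing and follows fixed routes, and let $b=\sigma\sum_{r,t}H_rI_{r,t}$. By \eqref{eq:lip} and \eqref{eq:cons}, any schedule $v$ satisfies $|G(v)-G(y^0)|\le\sigma\ip{\nabla h}{v+y^0}\le2b$. With $G_0=G(y^0)-2b$, we have $0\le G(v)-G_0\le4b$.

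We use Section \ref{sec:ph} with one coordinate for each arc, dated as the arc, and one more coordinate $u_0$ of date $T$. Let
\[
K=\{u\ge0:\ \text{some schedule $v$ has }u_a\le v_a\text{ for all arcs $a$, and }u_0\le G(v)-G_0\},
\]
with weights $w_0=1$ and $w_a=2\sigma\nabla\Psi_a$. The set $K$ is a down-closed polytope because $G$ is concave and piecewise linear. The numbers $n$ and $D$, and the size of the description of $K$, are $\exp(O(\Lambda))$. By \eqref{eq:cons}, the quantity
\[
\Pi=\sum_aw_av_a=2\sigma\sum_{r,t}\Psi(r,t)I_{r,t}
\]
is the same for all schedules $v$. Since $\Psi(r,t)\le H_r+2L(H_r+\theta)$, we have $\E\Pi\le2B+4L(B+\delta/2)$.

An optimal policy $y^*$, together with $u_0=G(y^*)-G_0$, is an adapted point of $K$. Therefore
\[
U^*\ge U:=J^*-\E G_0+\E\Pi,\qquad 0\le U\le(4L+6)(B+\delta/2).
\]
Apply Proposition \ref{prop:ph} with $\varepsilon'=\varepsilon/(4L+6)$ and $\delta'=\delta/(2+2nD^2)$. Then apply Proposition \ref{prop:round} to the arc coordinates of $\hat u$. As $\hat u$ is adapted, the result $y$ is a policy.

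If $\hat u\in K$, let $v$ be a schedule that witnesses it. By \eqref{eq:lip} and \eqref{eq:round},
\[
G(y)\ge G(v)-\sum_aw_a(v_a-\hat u_a)\ge G_0-\Pi+\ip{w}{\hat u}.
\]
If $\hat u\notin K$, the same lower bound holds after subtracting $nD^2$, since $G(y)\ge G_0$. Taking expectations,
\[
J\ge\E G_0-\E\Pi+(1-\varepsilon')U-\delta'(1+nD^2)=J^*-\varepsilon'U-\delta/2\ge J^*-\varepsilon B-\delta .
\]
The time is $\exp(O(\Lambda^4/\varepsilon'^3))=\exp(O(\Lambda^7/\varepsilon^3))$.
\end{proof}

\begin{Remark}
Apart from $\delta$, the relative loss is $\varepsilon B/J^*$. Consider a valley with the gain \eqref{eq:turb}, whose turbines can pass the natural flow and whose prices stay within a factor $\kappa$ of their maximum. Storing nothing then earns at least $B/\kappa$, so the relative loss is at most $\kappa\varepsilon$. For a cascade, no such assumption is needed.
\end{Remark}

\begin{Theorem}\label{th:casc}
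For a cascade with the gain \eqref{eq:turb}, a policy with $J\ge(1-\varepsilon)J^*-\delta$ can be computed in time $\exp(O(\Lambda^4/\varepsilon^3))$.
\end{Theorem}
\begin{proof}
Take $w_{e,t}=S_t\rho_e$, and let $K$ be the set of $u\ge0$ such that some schedule has $u_{e,t}\le\min(O_{e,t},C_{e,t})$ for all $e,t$. Then $U^*\ge J^*$. Apply Proposition \ref{prop:ph} with $\delta/(n+1)$ in place of $\delta$. Then apply the cascade rule of Proposition \ref{prop:round}, with zero requested volumes. The gain is at least $\ip{w}{\hat u}$ when $\hat u\in K$, and at least $0\ge\ip{w}{\hat u}-n$ otherwise.
\end{proof}

\subsection{P1-KAN Policies}
In a P1-KAN layer with a regular lattice \cite{warin}, each input comes with an interval divided into $P$ equal meshes. Each output is a sum of piecewise linear functions, one for each input, given by their values at the vertices. The interval passed on with this output runs from the sum of their minima to the sum of their maxima.

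\begin{Theorem}\label{th:kan}
In the setting of Theorem \ref{th:main}, there are $T$ P1-KAN networks with regular lattices, $P=2$ and $\exp(O(\Lambda^7/\varepsilon^3))$ parameters that form a policy with $J\ge J^*-\varepsilon B-\delta$. The network of date $t$ reads the bits of $(\xi_1,\ldots,\xi_t)$ and returns the flows $O_{\cdot,t}$. In the setting of Theorem \ref{th:casc}, the same holds with the size and the guarantee of that theorem.
\end{Theorem}
\begin{proof}
Fix a successful seed. The requests and the data are dyadic, and the rule of Proposition \ref{prop:round} only adds, subtracts and compares. The flows therefore have finite binary expansions of a fixed format. Their digits are computed by a Boolean circuit of size polynomial in the running time. We may take this circuit layered, with binary AND and NAND gates, a value $x$ being carried forward as $\mathrm{AND}(x,x)$.

To each gate we assign a neuron holding the sum of its two arguments. In the first layer this is an affine function on the unit cube, and its interval is $[0,2]$. With $P=2$, the vertices of this interval are $0,1,2$. On these vertices AND takes the values $(0,0,1)$ and NAND takes the values $(1,1,0)$. A neuron of the next layer is a sum of two such functions, so its interval is again $[0,2]$. The last layer adds the output gates with their binary weights.
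\end{proof}

\section{Limits of the Approximation}\label{sec:hard}
The exponent in Theorem \ref{th:main} is polynomial in $\log M$ and in $1/\varepsilon$. We show that a power of each is needed, under a standard complexity assumption. Dyer and Stougie \cite{dyer} proved PSPACE-hardness for multistage programs whose probabilities depend on the decisions. The use of interactive proofs to rule out approximation in stochastic optimization appears in \cite{condon}.

\subsection{A Game with Local Checks}
The next statement is Shen's form \cite{shen} of Shamir's protocol \cite{shamir}, with the final evaluation split into steps. Let $\F$ be a field with $q$ elements, and let $\Gamma$ be the set of univariate polynomials of degree at most $3$ over $\F$. For $j=0,\ldots,m$, a player chooses $g_j\in\Gamma$, and then a uniform challenge $z_j\in\F$ is drawn. For $1\le j\le m$, check $j$ is an equality
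\[
\mathrm{out}_{j-1}(g_{j-1})=\mathrm{in}_j(g_j)
\]
in $\F$. Its two sides also depend on the challenges $z_l$, $l\in D_j$, where $D_j\subset\{0,\ldots,j-1\}$ and $|D_j|\le4$.

\begin{Proposition}\label{prop:game}
From a quantified 3-CNF formula one can build such a game in polynomial time, with $q$ a power of $2$ and $12m\le q\le24m$. If the formula is true, the player can always pass all the checks. If it is false, no strategy passes them all with probability above $1/4$.
\end{Proposition}
\begin{proof}
We may assume that each variable occurs at most three times, by using innermost existential copies tied by a cycle of implications. Start from the polynomial $1$ and multiply it by the arithmetized clauses, one at a time. Then eliminate the quantifiers from the inside, linearizing each free variable before each elimination. Number the resulting polynomials backwards, from $f_m=1$ to the truth value $f_1$. They have degree at most $3$ in each variable.

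Set $\mathrm{out}_0=\mathrm{in}_m=1$. The value $\mathrm{out}_{j-1}$ is a claim for $f_j$ at the current point. Suppose that $f_j$ comes from $f_{j+1}$ by $\forall x$, by $\exists x$, or by linearizing a variable $x$ of current value $a$. Then $\mathrm{in}_j(g)$ is respectively
\[
g(0)g(1),\qquad g(0)+g(1)-g(0)g(1),\qquad(1-a)g(0)+a\,g(1).
\]
In these cases $\mathrm{out}_j(g)=g(z_j)$, and $x$ takes the value $z_j$. If the step multiplies by a clause of current value $a$, then $\mathrm{in}_j(g)=a\,g(0)$ and $\mathrm{out}_j(g)=g(0)$.

For a true formula, the player sends the restriction of $f_{j+1}$ to $x$, or its current value in a clause step. If a claim is false and the check passes, the next claim is true with probability at most $3/q$. The last check requires a true claim, so for a false formula the probability of success is at most $3m/q$.
\end{proof}

\subsection{The Role of the Number of Routes}
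\begin{Theorem}\label{th:routes}
For general networks with the gain \eqref{eq:turb} and $B=1$, it is PSPACE-hard to distinguish $J^*=1$ from $J^*\le1/4$.
\end{Theorem}
\begin{proof}
Layer $j\in\{0,\ldots,m\}$ consists of reservoirs $(j,g',g)$ with $g',g\in\Gamma$. Channels go from each $(j-1,g'',g')$ to each $(j,g',g)$. The only inflow is one unit, in period $1$, at a source joined to all of layer $0$. The challenge $z_{j-1}$ is observed at the start of period $j+1$.

In period $j+1$, the storage limit of $(j,g',g)$ is $1$ if $j=0$ or if $(g',g)$ passes check $j$. All other storage limits are zero. The only turbines are on the channels from layer $m$ to the sea. They have efficiency $1$, and capacity $1$ in period $m+2$ only. The price is $1$, so $B=1$.

Water can earn only if it is stored in layer $j$ at the end of period $j+1$ for every $j$. A strategy that always wins gives a policy of gain $1$. Conversely, given a policy, follow a random drop that leaves each space-time node in proportion to the flows. Its positions define a randomized strategy, which wins with probability at least $J$.
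\end{proof}

\subsection{The Role of the Accuracy}
\begin{Theorem}\label{th:acc}
For some constant $c>0$, computing $J^*$ within $N^{-c}$ is PSPACE-hard for valleys with the gain \eqref{eq:turb}. This holds even if every route has at most two channels, the price is constant, the capacities are deterministic, and the inflows of different periods are independent.
\end{Theorem}
\begin{proof}
There are $n_0$ upper reservoirs of size $1$: a decision reservoir $(j,g)$ for $0\le j\le m$ and $g\in\Gamma$, and a memory reservoir $[l,b]$ for $0\le l<m$ and $b\in\F$. There is also a spare reservoir of size $n_0+5$. All of them flow into one reservoir without storage, which flows into the sea through the main turbine. The price is $1$.

A \emph{test} is a pair $(A,k)$, where $A$ is a set of upper reservoirs and $0\le k\le5$. We take the following tests:
\begin{itemize}
\item for each $j$, two copies of $(\{(j,g):g\in\Gamma\},1)$;
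\item for each $j\ge1$, $a\in\F$ and $(b_l)\in\F^{D_j}$, the test with $k=1+|D_j|$ and
\[
A=\{(j-1,g):\mathrm{out}_{j-1}(g)=a\}\cup\{(j,g):\mathrm{in}_j(g)\ne a\}\cup\{[l,b_l]:l\in D_j\},
\]
where the check is evaluated at the challenges $b_l$;
\item enough copies of $(\emptyset,0)$ to make the number $Q$ of tests a power of $2$.
\end{itemize}

The reservoir $(j,g)$ receives one unit in period $j+1$. Its turbine has capacity $1$ in that period only, and efficiency $(d-1)/Q$, where $d$ is the number of tests containing $(j,g)$. In period $l+2$, the reservoir $[l,z_l]$ receives one unit. In period $m+2$ a uniform test $(A,k)$ is drawn. Each upper reservoir outside $A$ then receives one unit, and the spare reservoir receives $|A|+5-k$. The main turbine has efficiency $1$, and capacity $n_0+5$ in period $m+3$ only.

Let $x_{(j,g)}$ be the volume of $(j,g)$ at the end of period $j+1$, which is a function of $z_0,\ldots,z_{j-1}$. Let $x_{[l,b]}=\1_{z_l=b}$, and let $x(A)$ be the sum of $x$ over $A$. The turbine of $(j,g)$ earns at most $(d-1)(1-x_{(j,g)})/Q$. At most $n_0+5-k+x(A)$ units can be stored at the end of period $m+2$, so the main turbine earns at most
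\[
n_0+5-k+x(A)-(x(A)-k)_+ .
\]
These bounds are attained when no water is spilled needlessly.

Put $\mu_j=\sum_gx_{(j,g)}$. After averaging over the test, the linear terms give each $x_{(j,g)}$ the coefficient $1/Q$. Since $\mu_j-2(\mu_j-1)_+=1-|1-\mu_j|$, we obtain
\[
J^*=J_0-\frac1Q\min_x\E\Delta,\qquad\Delta=\sum_j|1-\mu_j|+\sum_{(A,k)}(x(A)-k)_+ .
\]
The last sum runs over the tests of the second kind, and the constant $J_0$ is computable in polynomial time.

If the formula is true, let $x_{(j,\cdot)}$ be the indicator of the winning message. Then $x(A)=k$ when $(b_l)$ agrees with the challenges. Otherwise $x(A)\le2+|D_j|-1=k$. Hence $\Delta=0$.

If the formula is false, normalize $x_{(j,\cdot)}$ to a probability $\hat x_j$ on $\Gamma$, at $\ell^1$ distance $|1-\mu_j|$. Let $\alpha_j$ be the image of $x_{(j-1,\cdot)}$ under $\mathrm{out}_{j-1}$, and $\beta_j$ the image of $x_{(j,\cdot)}$ under $\mathrm{in}_j$. For the test $(A,k)$ given by $j$, $a$ and the actual challenges,
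\[
x(A)-k=\alpha_j(a)-\beta_j(a)+\mu_j-1 .
\]
The total variation distance $\pi_j$ between the corresponding images of $\hat x_{j-1}$ and $\hat x_j$ is at most
\[
\sum_a(\alpha_j(a)-\beta_j(a))_++|1-\mu_{j-1}|+|1-\mu_j| .
\]
It follows that $\sum_j\pi_j\le(q+2)\Delta$. There is a coupling of $\hat x_{j-1}$ and $\hat x_j$, depending only on $z_0,\ldots,z_{j-1}$, under which check $j$ fails with probability $\pi_j$. A player who draws $g_0$ from $\hat x_0$, and then each $g_j$ given $g_{j-1}$ from this coupling, loses with probability at most $(q+2)\E\Delta$. By Proposition \ref{prop:game}, $\E\Delta\ge3/(4q+8)$.

Finally, we divide all volumes by the smallest power of $2$ above $n_0+5$. The gap between the two cases remains inverse polynomial in $N$.
\end{proof}

\begin{Remark}
Simulating a near-optimal policy estimates $J^*$. Suppose that the power of $\log M$, or that of $1/\varepsilon$, in the exponent of Theorem \ref{th:main} could be lowered to $o(1)$. By Theorem \ref{th:routes} or \ref{th:acc}, every PSPACE problem would then be solvable in randomized time $\exp(n^{o(1)})$ on inputs of length $n$.
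\end{Remark}

\section{Conclusion}
At fixed accuracy, neither the number of reservoirs nor the horizon makes a convex hydraulic valley exponentially hard, and P1-KAN policies of quasi-polynomial size are near-optimal. The difficulty comes from high accuracy, and from repeated bifurcations that create exponentially many routes.

These are complexity results, and their exponents are far too large for production use. The networks of Theorem \ref{th:kan} read the observed history and are obtained by construction, so we make no claim about gradient training. We leave open whether the time can be made polynomial for fixed $\varepsilon$, and whether $B$ can be replaced by $J^*$ for all valleys with the gain \eqref{eq:turb}. Non-concave head effects, and spilling restricted to overflow, are not covered.

\begin{thebibliography}{99}
\bibitem{allen} Z. Allen-Zhu and L. Orecchia. Using optimization to break the epsilon barrier: a faster and simpler width-independent algorithm for solving positive linear programs in parallel. In \emph{SODA}, 2015.
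\bibitem{arimoto} S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inform. Theory}, 18, 1972.
\bibitem{carpentier} P. Carpentier, J.-P. Chancelier, V. Lecl\`ere and F. Pacaud. Stochastic decomposition applied to large-scale hydro valleys management. \emph{European J. Oper. Res.}, 270, 2018.
\bibitem{cetin} S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
\bibitem{clark} A. J. Clark and H. Scarf. Optimal policies for a multi-echelon inventory problem. \emph{Management Sci.}, 6, 1960.
\bibitem{condon} A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{dyer} M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. \emph{Math. Program.}, 106, 2006.
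\bibitem{ganardi} M. Ganardi, A. Je\.z and M. Lohrey. Balancing straight-line programs. \emph{J. ACM}, 68, 2021.
\bibitem{halman} N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680.
\bibitem{jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.}, 191, 2022.
\bibitem{lanzhou} G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. \emph{Math. Program.}, 187, 2021.
\bibitem{leclere} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
\bibitem{liu} Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756.
\bibitem{luby} M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In \emph{STOC}, 1993.
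\bibitem{ni} Y. Ni, Y. Guo, J. Luo, W. Wu and L. Huang. Kolmogorov-Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480.
\bibitem{pereira} M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Program.}, 52, 1991.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Math. Oper. Res.}, 16, 1991.
\bibitem{shamir} A. Shamir. IP = PSPACE. \emph{J. ACM}, 39, 1992.
\bibitem{shapiro} A. Shapiro. On complexity of multistage stochastic programs. \emph{Oper. Res. Lett.}, 34, 2006.
\bibitem{shen} A. Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 39, 1992.
\bibitem{warin} X. Warin. P1-KAN: an effective Kolmogorov-Arnold network with application to hydraulic valley optimization. arXiv:2410.03801.
\bibitem{zhang} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
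\end{thebibliography}
\end{document}
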